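# On the limits of adaptive momentum in stochastic extended iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Han, Su and Xie introduced a stochastic extended iterative method with adaptive heavy ball momentum for least squares. For large batches, their mean-square convergence factor tends to $1-1/\kappa$, where $\kappa$ is the condition number of $A^\top A$. We show that with exact gradients and the standard start their method is the Krylov method LSLQ, so it is accelerated and terminates. This behavior does not survive sampling. Define $\kappa_2$ like $\kappa$, but with the second smallest nonzero eigenvalue. Suppose that $\kappa_2>7$, that the rows of $A$ do not lie in two proper subspaces of the row space, and that they are sampled with replacement. Then for every sufficiently large batch size, every right-hand side and every start other than the solution, the mean-square factor is at least $1-8/(\kappa_2+1)$. With exact column gradients it is at most $1-8/(\kappa+7)$. When the two smallest singular values are close, the known rate can thus be improved by a factor of about eight and no more. Restarting the momentum restores acceleration.

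## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We consider the computation of $x^*=A^\dagger b$, the minimum norm least-squares solution of $Ax=b$. Extended methods, such as the randomized extended Kaczmarz method [17], run two coupled iterations. The first solves $A^\top z=0$ using sampled columns. The second uses sampled rows to follow the solution of the changing system $Ax=b-z^k$.

Zeng, Han, Su and Xie [16] added heavy ball momentum (HBM) to both iterations, with all parameters chosen by local error minimization. Their Theorem 4.1 gives linear convergence in mean square, but with the same factor that they obtain without momentum. One might expect this bound to be very pessimistic for large batches, where each iteration resembles the conjugate gradient (CG) method. This paper examines how far it can be improved.

Let $\lambda_1\le\dots\le\lambda_r$ be the nonzero eigenvalues of $A^\top A$. We assume $r\ge3$ and $\lambda_1<\lambda_r$, and set
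$$\kappa=\frac{\lambda_r}{\lambda_1},\qquad \kappa_2=\frac{\lambda_r}{\lambda_2},\qquad \rho_-=1-\frac8{\kappa_2+1},\qquad \rho_+=1-\frac8{\kappa+7}.$$

### 1.1. Our contributions

1. With exact gradients and $z^0=b-Ax^0$, the method of [16] produces the LSLQ iterates (Theorem 3.1). This property is fragile. For every $A$ with $\kappa_2>7$, there is a deterministic instance with the standard start in which $z^k$ is exact after two steps, while the squared error of $x^k$ decays no faster than $\rho_-^k$ (Theorem 3.3).

2. Our main result is a lower bound for each individual problem (Theorem 4.1). Suppose that $\kappa_2>7$, that the rows satisfy a condition which is generic for $m\ge2r-1$, and that they are sampled with replacement. For all large batch sizes, the mean-square factor is at least $\rho_-$, whatever the right-hand side, the column sampling and the start $x^0\ne x^*$. It is at most $\rho_+$ unless $z^k$ is slower than that. If $\lambda_1=\lambda_2$, the bounds differ by $O(\kappa^{-2})$.

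3. For large batches and exact column gradients, periodic restarts give an accelerated factor (Theorem 4.3).

The batch size threshold in Theorem 4.1 is not explicit. The lower bound concerns expected errors, and its proof uses events of small probability. We make no claim about almost sure rates, or about the fixed partitions used in the experiments of [16].

### 1.2. Related work

#### 1.2.1. Momentum acceleration

For consistent systems, the adaptive rule was introduced in [15]. Its deterministic version is a variant of CG [5, 15]. Further connections between randomized and Krylov methods are developed in [13, 14].

Bollapragada, Chen and Ward [2] use the same row sampling as we do. For consistent systems and large batches, they prove that HBM with tuned constant parameters reduces the expected norm of the error at the accelerated rate. Theorem 4.1 shows that the adaptive rule does not match this guarantee. The lower bounds in [6, 10] concern constant parameters, and do not exclude acceleration for large batches.

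#### 1.2.2. Perturbed conjugate gradient methods

Crowder and Wolfe [3] and Powell [11] showed that CG with a wrong first direction generally converges only linearly. Our slow orbits are of this kind, and we do not claim that phenomenon as new. Knyazev and Lashuk [8] slow CG down by choosing a preconditioner adversarially at each step. In Theorem 4.1 there is no adversary: the perturbations are independent and unbiased, and their variance is arbitrarily small.

Three ideas in the proof come from elsewhere. The conserved quantity was suggested by the integrals of the discrete Neumann system [12]. Deriving controllability from accessibility and recurrence is a classical device [9]. Survival near an invariant set under small noise is studied in [7]. We prove the versions that we need.

### 1.3. Notations

Norms are Euclidean or spectral, and $P_V$ is the orthogonal projection onto $V$. We identify $\operatorname{Range}(A^\top)$ with $\mathbb R^r$. Thus $B=A^\top A$ is positive definite, and the rows $a_1,\dots,a_m$ of $A$ are vectors in $\mathbb R^r$. We write $z^*=b-Ax^*$, and $\mathrm{Ch}_N$ for the Chebyshev polynomial of degree $N$. The *mean-square factors* are
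$$\varrho_x=\limsup_{k\to\infty}\big(\mathbb E\|x^k-x^*\|^2\big)^{1/k},\qquad \varrho_z=\limsup_{k\to\infty}\big(\mathbb E\|z^k-z^*\|^2\big)^{1/k}.$$

### 1.4. Organization

Section 2 recalls the method. Section 3 treats exact row gradients, and Section 4 treats mini-batches. Section 5 lists open questions. The appendix contains the proofs.

## 2. The stochastic extended iterative method with adaptive HBM

Let $X$ be positive semidefinite, and let $e,d$ be vectors. Put $V=\operatorname{span}\{Xe,d\}$ if $Xe\ne0$, and $V=\{0\}$ otherwise. Define
$$\Phi_X(e,d)=(e-P_Ve,\,-P_Ve).$$

Take $z^{-1}=z^0\in b+\operatorname{Range}(A)$ and $x^{-1}=x^0\in\operatorname{Range}(A^\top)$. Let $(S_k)$ and $(T_k)$ be independent sequences of i.i.d. sampling matrices. Set $B_k=A^\top S_kS_k^\top A$ and $y^k=A^\dagger(b-z^k)$. Algorithm 2 of [16] is
$$
\begin{aligned}
(z^{k+1}-z^*,\,z^{k+1}-z^k)&=\Phi_{AT_kT_k^\top A^\top}(z^k-z^*,\,z^k-z^{k-1}),\\
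(x^{k+1}-y^{k+1},\,x^{k+1}-x^k)&=\Phi_{B_k}(x^k-y^{k+1},\,x^k-x^{k-1}).
\end{aligned}\tag{1}
$$
It is shown there how to carry out (1) without knowing $z^*$ or $y^k$. With $e^k=x^k-y^k$, $d^k=x^k-x^{k-1}$ and the *shifts* $\delta^k=y^k-y^{k+1}$, the second line reads
$$(e^{k+1},d^{k+1})=\Phi_{B_k}(e^k+\delta^k,d^k).\tag{2}$$

We will use two properties of $(e',d')=\Phi_X(e,d)$.

- **(P1)** We have $e'\perp d'$ and $\|e'\|\le\|e\|$. The map is homogeneous in $e$, and is unchanged by rescaling $X$ or $d$.
- **(P2)** Let $X\succ0$, $e\ne0$ and $d\perp e$. Since $\langle Xe,e\rangle>0$, we have $d'\neq0$ and $Xe\notin\operatorname{span}\{d\}$. Hence $\Phi$ is smooth near this point, in $(X,e,d)$ if $d\ne0$ and in $(X,e)$ if $d=0$.

**Lemma 2.1** (cf. [5, 15]). *Let $X\succ0$, $d_0=0$ and $(e_{k+1},d_{k+1})=\Phi_X(e_k,d_k)$. Then $e_k$ is the shortest vector in $e_0+\mathcal K_k$, where $\mathcal K_k=\operatorname{span}\{Xe_0,\dots,X^ke_0\}$.*

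*Proof.* Put $\mathcal K_0=\mathcal K_{-1}=\{0\}$. Suppose that $0\ne e_k\perp\mathcal K_k$ and that $d_k$ spans $\mathcal K_k\ominus\mathcal K_{k-1}$. Then $Xe_k$ lies in $\mathcal K_{k+1}\setminus\mathcal K_k$ and is orthogonal to $\mathcal K_{k-1}$. So $V=\mathcal K_{k+1}\ominus\mathcal K_{k-1}$, which gives the induction step. ∎

## 3. The method with exact row gradients

Although the target $y^k$ moves, the two iterations fit together exactly when neither is sampled.

**Theorem 3.1.** *Let $S_k=I$, $T_k=I$ and $z^0=b-Ax^0$. Put $e=x^0-x^*$ and $\mathcal K_k=\operatorname{span}\{Be,\dots,B^ke\}$. Then $x^k$ is the point of $x^0+B\mathcal K_k$ closest to $x^*$. In particular $x^r=x^*$, and*
$$\|x^k-x^*\|\le2(1+k\kappa)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|x^0-x^*\|.$$

Up to indexing, this minimization property defines LSLQ [4].

### 3.1. A conserved quantity

A *state* is a pair $\omega=(u,\pm v)$ with $u,v$ orthonormal. The states form a compact connected manifold $\mathcal M$. The state of a pair $(e,d)$ of nonzero orthogonal vectors is $(e/\|e\|,\pm d/\|d\|)$. For $X\succ0$, define
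$$\mu=\langle u,Xu\rangle,\qquad h=u-Xu/\mu,\qquad w^-=\langle h,v\rangle v,\qquad w^+=h-w^-,$$
$$\tau_\pm=\|w^\pm\|,\qquad J_X(\omega)=-\langle w^-,X^{-1}w^+\rangle .$$
The vectors $u,w^-,w^+$ are mutually orthogonal. We call the step from $\omega$ with matrix $X$ *regular* if $w^+\ne0$, and then denote the state of $\Phi_X(u,v)$ by $F_X\omega$. We abbreviate $J=J_B$, $F=F_B$ and $\Delta=\lambda_1^{-1}-\lambda_r^{-1}$.

**Lemma 3.2.**

1. *If $J_X(\omega)\ne0$, the step is regular and $J_X(F_X\omega)=J_X(\omega)$.*
2. *If $J(\omega)>\Delta/4$, two steps of $\Phi_B$ from $\omega$ multiply $\|e\|$ by at least $\dfrac{4J(\omega)-\Delta}{4J(\omega)+\Delta}$.*
3. *If $\kappa_2>7$, some state has $J>j_*:=\Delta(\kappa_2-3)/16$. At every such state, the quotient in part 2 exceeds $\rho_-$.*

One move of the target can lead to such a state.

**Theorem 3.3.** *For every $A$ with $\kappa_2>7$, there are $b$ with $x^*\neq0$ and a nonsingular $T$ such that (1), with $S_k=I$, $T_k=T$, $x^0=0$ and $z^0=b$, satisfies $z^2=z^*$ and*
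$$\|x^k-x^*\|^2\ge\tfrac12\,\rho_-^k\,\|x^*\|^2\qquad\text{for all }k\ge0 .$$

## 4. The method with large mini-batches

Fix probabilities $\pi_1,\dots,\pi_m>0$. At each iteration, draw $p$ indices $i_1,\dots,i_p$ independently from $\pi$. Let the columns of $S_k$ be the corresponding coordinate vectors, scaled by $(p\pi_{i_l})^{-1/2}$. Then
$$B_k=\frac1p\sum_{l=1}^p\frac{a_{i_l}a_{i_l}^\top}{\pi_{i_l}},\qquad\mathbb E B_k=B.$$
The sample space is finite and $\mathbb E[S_kS_k^\top]=I$, so this sampling is admissible in [16]. The law of $T_k$ is arbitrary.

**Assumption 4.1.** The rows of $A$ are not contained in the union of two proper subspaces of $\mathbb R^r$.

This is the complement property from phase retrieval [1]. It holds whenever some $2r-1$ rows are in general position, and it places no restriction on the nonzero singular values.

### 4.1. Convergence analysis

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and $\kappa_2>7$. There is $p_0$, depending only on $A$ and $\pi$, such that*
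$$\max\{\varrho_z,\rho_-\}\le\varrho_x\le\max\{\varrho_z,\rho_+\}$$
*for every $p\ge p_0$, every $b$, every law of $T_k$, and all initial points with $x^0\ne x^*$. If $\varrho_z<\rho_-$, then even $\limsup_k(\mathbb E\|x^k-x^*\|)^{2/k}\ge\rho_-$.*

**Remark 4.2.** Let $T_k=I$, so that $\varrho_z=0$ by Lemma 2.1. The factor in [16, Theorem 4.1] is then the larger of $1-1/\kappa$ and $1-\lambda_{\min}(\mathbb E[B_k/\|B_k\|])$. It tends to $1-1/\kappa$ as $p\to\infty$. If $\lambda_1=\lambda_2$, Theorem 4.1 gives
$$\varrho_x=1-8/\kappa+O(\kappa^{-2})\qquad\text{for all }p\ge p_0 .$$
With exact gradients and the standard start, $\varrho_x=0$. The large-batch limit is therefore discontinuous.

The theorem includes batches much smaller than $m$, because stacking rescaled copies of $A$ leaves the law of $B_k$ unchanged. It also covers consistent systems with $z^0=0$, where $\varrho_z=0$. This is the setting of [2].

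### 4.2. Restarting the momentum

In the *$N$-restarted method*, $d^k$ is replaced by $0$ in (2) whenever $N$ divides $k$. Put $\gamma_N=1/\mathrm{Ch}_N\big(\frac{\kappa+1}{\kappa-1}\big)$ for $N<r$, and $\gamma_N=0$ for $N\ge r$.

**Theorem 4.3.** *For every $A$, $\pi$, $N\ge1$ and $\epsilon>0$, and for all sufficiently large $p$, the $N$-restarted method satisfies $\varrho_x\le\max\{\varrho_z,\ \gamma_N^{2/N}+\epsilon\}$.*

**Remark 4.4.** For fixed $N$ we have $\gamma_N^{2/N}\le1-4N/\kappa+O(\kappa^{-2})$. Consider the setting of Remark 4.2, with $\lambda_1=\lambda_2$ and with $\kappa$ and $p$ large.

- The case $N=1$ has no momentum in $x$. So adaptive momentum improves the rate by a factor of at most about two.
- The case $N=3$ is strictly faster than never restarting.
- The choice $N=\lceil\sqrt\kappa\rceil$ has $\gamma_N\le1/3$, and gives an accelerated factor.

## 5. Concluding remarks

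The lack of acceleration in the bound of [16] is a property of the method. The exact iteration conserves $J$, and large values of $J$ force slow convergence. Sampling makes these values reachable, and with large batches a run can keep them at little cost in probability.

It remains open to bound $p_0$ explicitly and to find the almost sure rate. Our bounds also leave a gap when $\lambda_2\gg\lambda_1$.

## 6. Appendix. Proof of the main results

### 6.1. Proof of Theorem 3.1

We have $y^0=x^0$ and $z^k-z^*=A(x^*-y^k)$. Lemma 2.1, applied to $AA^\top$ on $\operatorname{Range}(A)$, gives
$$y^k\in x^0+\mathcal K_k,\qquad y^k-x^*\perp W_k:=B\mathcal K_k.$$
Let $\nu=\max_k\dim\mathcal K_k\le r$. We show by induction on $k\le\nu$ that $x^k\in x^0+W_k$, that $x^k-x^*\perp W_k$, and that $d^k$ spans $W_k\ominus W_{k-1}$. The case $k=0$ is trivial.

Let $k<\nu$ and $f=x^k-y^{k+1}$. Then $f\in\mathcal K_{k+1}$ and $f\perp W_k$.

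To see that $f\ne0$, write $y^{k+1}-x^*=\phi(B)e$ with $\phi(0)=1$ and $\deg\phi\le k+1$. Then $\langle\phi(B)e,B^2\psi(B)e\rangle=0$ whenever $\deg\psi\le k$. So $\phi$ is an orthogonal polynomial of degree $k+1$ for a measure on $[\lambda_1,\lambda_r]$. Its zeros are positive, and hence $\phi'(0)\ne0$. Therefore $y^{k+1}\notin x^0+W_k$, and $f\ne0$.

Now $Bf\in W_{k+1}$ and $Bf\perp W_{k-1}$. Also $Bf\notin W_k$, since $\langle Bf,f\rangle>0$. Thus $V=W_{k+1}\ominus W_{k-1}$. Since $y^{k+1}-x^*\perp V$, we get $d^{k+1}=-P_Vf=-P_V(x^k-x^*)$, and this vector is nonzero. This completes the induction. As $e\in W_\nu$, we have $x^k=y^k=x^*$ for $k\ge\nu$.

Finally, let $\psi$ be the Chebyshev polynomial of degree $k$ for $[\lambda_1,\lambda_r]$, scaled so that $\psi(0)=1$. Then $|\psi'(0)|\le k/\lambda_1$, and $(I-\psi'(0)B)\psi(B)e\in e+W_k$. The standard bound on $|\psi|$ gives the estimate. ∎

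### 6.2. Proof of Lemma 3.2

We have $V=\operatorname{span}\{u-w^+,v\}$, and $v$ is orthogonal to $u$ and $w^+$. Hence
$$\Phi_X(u,v)=\Big(\frac{\tau_+^2u+w^+}{1+\tau_+^2},\ \frac{w^+-u}{1+\tau_+^2}\Big),\qquad\|e'\|^2=\frac{\tau_+^2}{1+\tau_+^2}.\tag{3}$$

**Part 1.** For a unit vector $u$ and $w\perp u$, define
$$G(u,w)=\langle w,X^{-1}(w-u)\rangle,\qquad H(u,w)=\mu\|w\|^2+\langle Xu,w\rangle=\mu\langle w,w-h\rangle .$$
Since $X^{-1}(u-h)=u/\mu$, both functions are invariant under $w\mapsto h-w$. For the same reason, every state satisfies
$$G(u,w^\pm)=J_X(\omega),\qquad H(u,w^\pm)=0 .$$

Let $\mathcal T=\{(u,w):\|u\|=1,\ 0\ne w\perp u\}$. Write $w=t\cot\theta$ with $\|t\|=1$ and $0<\theta<\pi/2$. Put
$$u'=u\cos\theta+t\sin\theta,\qquad v'=t\cos\theta-u\sin\theta,\qquad\iota(u,w)=(u',-v'\cot\theta).\tag{4}$$
The pairs $(u,u')$ with $0<\langle u,u'\rangle<1$ are coordinates on $\mathcal T$. The map $\iota$ exchanges $u$ with $u'$, and $t$ with $-v'$. It preserves $G$ and $H$, because
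$$G=\frac{\cot\theta}{\sin\theta}\langle t,X^{-1}v'\rangle,\qquad H=\frac{\cot\theta}{\sin\theta}\langle u,Xu'\rangle .$$

By (3), a regular step leads to the state $(u',\pm v')$ given by (4) with $w=w^+$. Since $H(\iota(u,w^+))=0$, the vector $-v'\cot\theta$ is the projection of $h(u')$ onto the line through $v'$. That is,
$$\big(u',w^-(F_X\omega)\big)=\iota\big(u,w^+(\omega)\big),\qquad\tau_-(F_X\omega)=\tau_+(\omega).\tag{5}$$
Part 1 follows. Note that (3) and (5) also hold when $v=0$.

**Part 2.** Let $X=B$ and $D=B^{-1}-\lambda_r^{-1}I$. Then $0\preceq D\preceq\Delta I$ and $J=-\langle w^-,Dw^+\rangle$. At a state with $J\neq0$, put $\alpha=\tau_+^2/\|h\|^2$ and $g=w^+-\alpha h$. Then $g\perp u,h$ and $\|g\|^{-2}=\tau_-^{-2}+\tau_+^{-2}$. Moreover $\langle g,Dh\rangle=\langle g,Du\rangle$, because $D(u-h)\in\operatorname{span}\{u,h\}$. Using $w^-=(1-\alpha)h-g$, we obtain
$$
\begin{aligned}
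J&=\langle g,Dg\rangle+(2\alpha-1)\langle g,Du\rangle-\alpha(1-\alpha)\langle h,Dh\rangle\\
&\le\big\|D^{1/2}\big(g+(\alpha-\tfrac12)u\big)\big\|^2\le\Delta\big(\|g\|^2+\tfrac14\big).
\end{aligned}
$$
Applied at $F\omega$, this gives $\tau_-^{-2}+\tau_+^{-2}\le4\Delta/(4J-\Delta)$. By (3), (5) and the AM–GM inequality, the two steps multiply $\|e\|$ by
$$\big[(1+\tau_-^{-2})(1+\tau_+^{-2})\big]^{-1/2}\ge\Big(1+\frac{2\Delta}{4J-\Delta}\Big)^{-1}=\frac{4J-\Delta}{4J+\Delta}.$$

**Part 3.** Let $f_1,f_2,f_r$ be orthonormal eigenvectors for $\lambda_1,\lambda_2,\lambda_r$, and write $K=\kappa_2$. Take
$$u=\frac{\sqrt Kf_2+f_r}{\sqrt{K+1}},\qquad\hat h=\frac{f_2-\sqrt Kf_r}{\sqrt{K+1}},\qquad v=\frac{\hat h+f_1}{\sqrt2}.$$
Then $h=\frac{K-1}{2\sqrt K}\hat h$ and $w^\mp=\frac12\|h\|(\hat h\pm f_1)$. So
$$J=\frac{(K-1)^2}{16K}\big(\Delta-\langle\hat h,D\hat h\rangle\big)\ge\Delta\frac{(K-1)^2}{16(K+1)}>j_* .$$
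The quotient in part 2 is increasing in $J$, and equals $\rho_-$ at $j_*>\Delta/4$. ∎

### 6.3. Proof of Theorem 3.3

Take a state $(u,\pm v)$ with $J>j_*$. Choose any $b$ with $x^*=v-u$, and put $f=B^{-1}v$. Since $\langle f,Bx^*\rangle=1$, the matrix
$$P=B^{-1}-\frac{x^*x^{*\top}}{\langle x^*,Bx^*\rangle}+ff^\top$$
is positive definite and satisfies $PBx^*=f$. Let $T$ be $P^{1/2}$ on $\operatorname{Range}(A^\top)$ and the identity on its orthogonal complement.

The space $A\operatorname{span}\{x^*,f\}$ contains $z^0-z^*$ and is invariant under $APA^\top$. By Lemma 2.1, $z^k=z^*$ and $y^k=x^*$ for $k\ge2$.

The first step gives $y^1=f/\langle v,f\rangle$. Then $x^1$ is the projection of $y^1$ onto $\operatorname{span}\{v\}$, so $x^1=v$. Hence $(x^1-x^*,x^1-x^0)=(u,v)$, and from then on this pair evolves by $\Phi_B$. Lemma 3.2 gives $\|x^{2i+1}-x^*\|^2\ge\rho_-^{2i}$. The errors are nonincreasing and $\|x^*\|^2=2$, so the theorem follows. ∎

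### 6.4. Proof of Theorem 4.3 and of the upper bound in Theorem 4.1

Divide the iteration into cycles of $N$ steps, with $N=2$ for the unrestarted method. We first show that an exact cycle, in which $B_k=B$ and $\delta^k=0$, multiplies $\|e\|$ by at most a number $\gamma$.

With restarts, Lemma 2.1 gives $\gamma=\gamma_N$. Without restarts, either the error vanishes or the intermediate state satisfies
$$\tau_-^2+\tau_+^2=\|h\|^2\le\frac{(\kappa-1)^2}{4\kappa},$$
by the Kantorovich inequality. The function $\log(s/(1+s))$ is increasing and concave. So by (3) and (5) we may take
$$\gamma=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}<\rho_+ .$$

Fix $\eta>0$. We claim that there is $\zeta>0$ with the following property. If a cycle starts with $\|e\|=1$ and $d\perp e$ (with $d=0$ in the restarted case), and all its $\|B_k-B\|$ and $\|\delta^k\|$ are at most $\zeta$, then it ends with $\|e\|\le\gamma+\eta$.

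Otherwise, take counterexamples with $\zeta\to0$. Normalize $d$ to have norm $0$ or $1$, and pass to a convergent subsequence. By (P2), the cycles converge to an exact cycle as long as its error is nonzero. If that error reaches zero, the later perturbed errors tend to zero by (P1). Both cases give a contradiction.

Let $\mathcal E$ be the event that $\|B_i-B\|>\zeta$ for some $i$ in the cycle starting at $k$. Let $s_k$ be the sum of the $\|\delta^i\|$ over this cycle. We always have $\|e^{k+N}\|\le\|e^k\|+s_k$. Distinguishing whether $s_k\le\zeta\|e^k\|$, we obtain
$$\|e^{k+N}\|\le(\gamma+\eta+\mathbf 1_{\mathcal E})\|e^k\|+(1+\zeta^{-1})s_k .$$
The event $\mathcal E$ is independent of $e^k$, and $\mathbb P(\mathcal E)\le\eta^2$ for large $p$. Therefore
$$\|e^{k+N}\|_{L^2}\le(\gamma+2\eta)\|e^k\|_{L^2}+(1+\zeta^{-1})\|s_k\|_{L^2}.$$
Both $s_k$ and $y^k-x^*$ have mean-square factor at most $\varrho_z$. Hence $\varrho_x\le\max\{\varrho_z,(\gamma+2\eta)^{2/N}\}$, and it remains to take $\eta$ small. ∎

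### 6.5. Reaching the slow states

From now on Assumption 4.1 holds. Let $\mathcal L$ be the span of the matrices $a_ia_i^\top$. Let $\mathcal C=\{\sum_ic_ia_ia_i^\top:\text{all }c_i>0\}$, which is an open convex cone in $\mathcal L$ of positive definite matrices.

By the assumption, $\mathcal Lu=\mathbb R^r$ for every $u\ne0$. Given $X\in\mathcal C$ and a small $\xi\perp u,v$, let $E\in\mathcal L$ be the solution of $Eu=-\mu\xi$ of least Frobenius norm. It depends smoothly on $(u,\xi)$, and
$$\text{replacing }X\text{ by }X+E\in\mathcal C\text{ replaces }w^+\text{ by }w^++\xi.\tag{6}$$

**Lemma 6.1.** *Every nonempty open set $U\subset\mathcal M$ can be reached from every state by finitely many regular steps with matrices in $\mathcal C$.*

*Proof.* **Step 1: for each $\omega$, we have $J_X(\omega)\ne0$ on a dense subset of $\mathcal C$.**

Let $Q$ be the projection onto $\{u,v\}^\perp$. Then
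$$J_X(\omega)=-\mu^{-2}\langle v,Xu\rangle\langle v,X^{-1}QXu\rangle .$$
Both inner products are analytic in $X$, and the first is not identically zero. Suppose that the second vanishes on $\mathcal C$.

By the assumption, some row $a$ has $\langle a,u\rangle\ne0$ and $Qa\ne0$. Replace $X$ by $X+saa^\top$, divide by $s$, and let $s\to\infty$. This gives $\langle v,Z_XQa\rangle=0$ for all $X\in\mathcal C$. Here $Z_X=\lim_s(X+saa^\top)^{-1}$ is the inverse of the compression of $X$ to $a^\perp$, extended by zero. Differentiating in the direction $a_ia_i^\top$ yields
$$\langle a_i,Z_Xv\rangle\langle a_i,Z_XQa\rangle=0\qquad\text{for all }i.$$
The vectors $v$ and $Qa$ are nonzero and orthogonal to $u$, so they are not multiples of $a$. Thus $Z_Xv$ and $Z_XQa$ are nonzero, contrary to Assumption 4.1.

**Step 2: the set of states reachable from any $\omega_0$ has nonempty interior.**

By Step 1, we can take three regular steps $\omega_0\to\omega_1\to\omega_2\to\omega_3$. Let $u_j,v_j,t_j,\theta_j$ be their data in (4). Put $\Pi_j=\operatorname{span}\{u_j,v_j\}$, so that $\Pi_{j+1}=\operatorname{span}\{u_j,t_j\}$.

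The unit vectors $v_1$ and $t_2$ lie in $\Pi_2^\perp$. We may assume that $\chi=\langle v_1,t_2\rangle$ satisfies $|\chi|\ne\cos\theta_1$. Indeed, $|\chi|=1$ if $r=3$, and for $r\ge4$ we can perturb $t_2$ using (6). We show that the derivative of $\omega_3$ with respect to the three matrices is surjective.

Let $j\in\{1,2,3\}$, and let $\Xi$ be a skew matrix supported on $\Pi_j$ or on $\Pi_j^\perp$. Apply $\exp(s\Xi)$ to $\omega_j,\dots,\omega_3$. In the first case this changes $\theta_{j-1}$, and in the second it fixes $\omega_j$. In both cases the later steps are rotated rigidly. By (6), the new chain is realized by matrices that depend smoothly on $s$. So the range of the derivative contains the tangent vector $\Xi\omega_3$.

Consider a covector that annihilates this range. Its value on $\Xi\omega_3$, for arbitrary skew $\Xi$, equals $\operatorname{tr}(\Theta^\top\Xi)$ for some skew $\Theta$. By the previous paragraph, $\Theta\Pi_j\subset\Pi_j^\perp$ and $\Theta\Pi_j^\perp\subset\Pi_j$ for $j=1,2,3$. For $j=1,2$, the vector $v_j$ spans $\Pi_j\cap\Pi_{j+1}^\perp$, and $t_j$ spans $\Pi_j^\perp\cap\Pi_{j+1}$. Hence $\Theta v_j=\alpha_jt_j$ and $\Theta t_j=-\alpha_jv_j$ for some $\alpha_j$. Skew symmetry on the pairs $(v_1,v_2)$ and $(t_1,t_2)$ gives
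$$\alpha_1\cos\theta_1+\alpha_2\chi=0,\qquad\alpha_1\chi+\alpha_2\cos\theta_1=0 .$$
So $\alpha_1=\alpha_2=0$, and $\Theta$ vanishes on $\Pi_2=\operatorname{span}\{t_1,v_2\}$. Together with $\Theta\Pi_2^\perp\subset\Pi_2$ and skew symmetry, this gives $\Theta=0$. Rotations act transitively on $\mathcal M$, so the covector is zero.

**Step 3: every nonempty open subset of $\{J_X\ne0\}$ contains a point that returns to it under $F_X$.**

The map $\omega\mapsto(u,w^+)$ identifies $\{J_X\ne0\}$ with $\Sigma=\{H=0,\ G\ne0\}\subset\mathcal T$. The inverse takes $v$ parallel to $h-w$. By (5), $F_X$ becomes $\iota$ followed by $w\mapsto h-w$.

Both maps preserve $H$ and the volume $du\,dw$. For $\iota$, this is because it fixes $\|w\|$ and multiplies the frame $(u,t)$ by an orthogonal $2\times2$ matrix that depends only on $\|w\|$. On $\Sigma$ we have $\|\nabla_wH\|=\mu\|h\|>0$. So $F_X$ preserves the smooth positive measure $\delta(H)\,du\,dw$ on $\Sigma$. The sets $\{|J_X|\ge\epsilon\}$ are compact and invariant, and Poincaré's recurrence theorem applies.

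**Step 4: conclusion.**

Let $W$ be the set of states from which $U$ can be reached. It is open and nonempty. Let $\omega\in\overline W$ and $J_X(\omega)\ne0$. By Step 3, arbitrarily near $\omega$ there are states that return to $W$ under $F_X$. Their images under $F_X$ lie in $W$, so $F_X\omega\in\overline W$. By Step 1 and continuity, the same holds for every regular step from $\omega$.

Thus every state reachable from $\omega$ lies in $\overline W$. By Step 2, one of them lies in $W$, and so $\omega\in W$. Hence $W$ is closed. Since $\mathcal M$ is connected, $W=\mathcal M$. ∎

**Corollary 6.2.** *For every nonempty open $U\subset\mathcal M$, there are $L,p_1$ and $c_1>0$ with the following property. Let $p\ge p_1$, $e\ne0$ and $d\perp e$. Then some list of at most $L$ batches takes $(e,d)$, under (2), to a pair $(e',d')$ with state in $U$ and $\|e'\|\ge c_1\|e\|$. This holds for all shifts of norm at most $c_1\|e\|$.*

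*Proof.* A pair $(u,0)$ is taken to a state by any $X\in\mathcal C$ for which $Xu$ is not parallel to $u$. So Lemma 6.1 gives a finite list of matrices for each point of the compact set $\mathcal M\sqcup\{(u,0):\|u\|=1\}$. By (P2), each list still works after small changes of the starting point, the matrices and the shifts. Finitely many lists therefore suffice. Finally, every $X\in\mathcal C$ has a positive multiple within $O(1/p)$ of a possible value of $B_k$. ∎

### 6.6. Remaining in the slow states

For $J(\omega)\ne0$, let $\Lambda_{\omega,j}:\mathcal L\to\mathbb R$ be the derivative at $Y=B$ of $Y\mapsto J(F_YF^j\omega)$. The next lemma shows that, on a regular level set of $J$, the noise changes $J$ to first order.

**Lemma 6.3.** *If $J(\omega)\ne0$ and $\Lambda_{\omega,0}=\Lambda_{\omega,1}=\Lambda_{\omega,2}=0$, then $F\omega$ is a critical point of $J$.*

*Proof.* Take $X=B$ in $G$ and $H$, and let $\omega_j=F^j\omega$. At $\omega_j$, choose signs so that $w^-=\tau_-v$ and $w^+=\tau_+t$. Let $R$ be the compression of $B^{-1}$ to $u^\perp$. For every real $\ell$,
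$$\nabla_w(G-\ell H)(u,w^\pm)=\pm(R-\ell\mu)(w^+-w^-).\tag{7}$$
Let $\ell_j^\pm$ be the unique $\ell$ for which this vector is orthogonal to $w^\pm$. Thus $G-\ell_j^\pm H$ is stationary at $(u,w^\pm)$ under rescaling of $w$.

Perturb the step from $\omega_j$ as in (6), and put $(u',w')=\iota(u,w^++\xi)$. The vector $w^-$ of the new state, computed with $B$, is $(1+O(\|\xi\|))w'$. By the choice of $\ell_{j+1}^-$ and invariance under $\iota$, the new value of $J$ is
$$(G-\ell_{j+1}^-H)(u,w^++\xi)+O(\|\xi\|^2).$$
So $\Lambda_{\omega,j}=0$ implies that $(R-\ell^-_{j+1}\mu)(w^+-w^-)$ is a multiple of $v$. For $j=0,1,2$ we conclude that
$$\ell_j^+=\ell_{j+1}^-,\qquad R(w^+-w^-)=\mu(\ell_j^+w^+-\ell_j^-w^-)\quad\text{at }\omega_j.\tag{8}$$

Fix $j\in\{1,2\}$. We show that $\ell_j^+=\ell_j^-$. Drop the index, and rescale $B$ so that $\mu=1$. This multiplies all the $\ell$'s by the same number.

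By the first equation in (8), $G-\ell^+H$ is stationary under rescaling of $w$ both at $(u,w^+)$ and at its image under $\iota$. In the coordinates $(u,u')$, it is therefore stationary when either vector moves within their common plane. In particular, it is stationary along the rotation $(\dot u,\dot w)=(t,-\tau_+u)$.

Write $B_{vt}=\langle v,Bt\rangle$, and similarly for other entries. Since $B^{-1}u=u+B^{-1}h$, (8) gives
$$B^{-1}(w^+-w^-)=\ell^+w^+-\ell^-w^-+\beta u,\qquad\beta=\ell^+\tau_+^2-\ell^-\tau_-^2 .$$
Taking inner products with $t$ and with $Bt$, and using $\langle Bu,t\rangle=-\tau_+$, we get
$$R_{tt}=\ell^++\frac{\tau_-}{\tau_+}R_{vt},\qquad\ell^+B_{tt}=1+\beta+\frac{\tau_-}{\tau_+}\ell^-B_{vt}.$$
Along the rotation, $\dot G=\tau_+(1-\beta-R_{tt})$ and $\dot H=\tau_+(B_{tt}-2\tau_+^2-1)$. So the equation $\dot G=\ell^+\dot H$ becomes
$$\ell^-(2\tau_+\tau_--B_{vt})=R_{vt}.$$
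The same argument applies at $(u,w^-)$, because $\ell_{j-1}^+=\ell_j^-$. It gives $\ell^+(2\tau_+\tau_--B_{vt})=R_{vt}$. Since $R_{vt}=-J/(\tau_+\tau_-)\ne0$, we obtain $\ell^+=\ell^-$.

Thus $\ell_1^\pm$ and $\ell_2^\pm$ have a common value $\ell$. By (7) and (8), $\nabla_w(G-\ell H)$ vanishes at $(u_1,w_1^+)$ and at its image $(u_2,w_2^-)$ under $\iota$. So both partial derivatives in the coordinates $(u,u')$ vanish at $(u_1,w_1^+)$. Since $J=(G-\ell H)(u,w^+)$ on $\mathcal M$, the state $\omega_1$ is critical. ∎

Assume now that $\kappa_2>7$. By Lemma 3.2 and Sard's theorem, $J$ has a regular value $j_0\in(j_*,\max J)$. Put $\mathcal D=\{J\ge j_0\}$. Choose $\rho_1$ and an even integer $M\ge4$ with
$$\rho_-<\rho_1<\frac{4j_0-\Delta}{4j_0+\Delta},\qquad\rho_1^M\ge9\rho_-^M .$$

**Lemma 6.4.** *For all large $p$, the following holds for every pair $(e,d)$ with state in $\mathcal D$. There is an event of probability at least $1/3$, determined by the next $M$ batches, on which $M$ steps of (2) lead to a pair $(e',d')$ with state in $\mathcal D$ and $\|e'\|\ge\rho_1^{M/2}\|e\|$. This holds for all shifts of norm at most $\|e\|/p$.*

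*Proof.* Normalize $\|e\|=1$. Let $\omega$ be the state, and let $B+E_0,\dots,B+E_{M-1}$ be the sampled matrices. With probability tending to $1$, all $\|E_i\|\le p^{-2/5}$.

By (P2), the $M$-step map is smooth near the compact set where $\omega\in\mathcal D$ and all perturbations vanish. So for large $p$, Lemma 3.2 gives the bound on $\|e'\|$ on this event. Conservation of $J$ and Taylor's theorem also give, uniformly in $\omega\in\mathcal D$,
$$J(\omega')=J(\omega)+\sum_{i<M}\Lambda_{\omega,i}(E_i)+O(p^{-4/5}).\tag{9}$$

The sum in (9) is an average of $p$ i.i.d. centered random variables, bounded uniformly in $\omega$. By (P1), $\Lambda_{\omega,i}(B)=0$, so their variance is
$$\sigma^2(\omega)=\sum_{i<M}\sum_{l=1}^m\pi_l^{-1}\Lambda_{\omega,i}(a_la_l^\top)^2 .$$
This function is continuous, and by Lemma 6.3 it is positive on $\{J=j_0\}$. Hence it is bounded away from zero on some shell $\{j_0\le J\le j_0+\epsilon\}$.

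On the shell, the Berry–Esseen theorem shows that the sum exceeds $p^{-2/3}$ with probability tending uniformly to $1/2$. In that case (9) gives $J(\omega')\ge j_0$. On the rest of $\mathcal D$, the bound on the $\|E_i\|$ already gives $J(\omega')\ge j_0$. ∎

### 6.7. Proof of the lower bound in Theorem 4.1

We first show that $\varrho_x\ge\varrho_z$. Let $\bar\lambda=\max_i\|a_i\|^2/\pi_i$, so that $\|B_k\|\le\bar\lambda$. Put $f=x^k-y^{k+1}$. If $B_kf\ne0$, then
$$\|x^{k+1}-x^k\|^2\ge\frac{\langle f,B_kf\rangle^2}{\|B_kf\|^2}\ge\frac{\langle f,B_kf\rangle}{\bar\lambda}.$$
The outer inequality is trivial if $B_kf=0$. Since $B_k$ is independent of $f$,
$$\mathbb E\|x^k-y^{k+1}\|^2\le(\bar\lambda/\lambda_1)\,\mathbb E\|x^{k+1}-x^k\|^2 .$$
So $y^k-x^*$ has mean-square factor at most $\varrho_x$, and $\varrho_z\le\varrho_x$.

It remains to treat the case $\varrho_z<\rho_-$. Then $\sum_k\rho_-^{-k}\mathbb E\|y^k-x^*\|^2<\infty$, so $\rho_-^{-k/2}\|y^k-x^*\|\to0$ almost surely.

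Let $p$ be large enough for Lemma 6.4 and for Corollary 6.2 with $U=\{J>j_0\}$. This requirement depends only on $A$ and $\pi$. Since $x^0\ne x^*$, there is a row $a$ such that $x^0+\operatorname{span}\{a\}$ has distance $c_0>0$ from $x^*$. Put $c_2=c_0c_1/2$ and $\varepsilon=\min\{c_0/2,\ c_2/(2p)\}$. For some $k_0$, the event
$$\|y^k-x^*\|\le\varepsilon\rho_-^{k/2}\qquad\text{for all }k\ge k_0$$
has positive probability. It depends only on $(T_k)$. Condition on any sequence $(T_k)$ in this event. The row batches keep their law, and $\|\delta^k\|\le2\varepsilon\rho_-^{k/2}$ for $k\ge k_0$. We follow the run through three phases.

1. With positive probability, the first $k_0$ batches contain only the row $a$. Then $x^{k_0}\in x^0+\operatorname{span}\{a\}$, and so $\|e^{k_0}\|\ge c_0/2$.

2. With probability at least $(\min_i\pi_i)^{pL}$, the next batches are those given by Corollary 6.2. Then at some time $k_1\in[k_0,k_0+L]$, the state lies in $\mathcal D$ and $\|e^{k_1}\|\ge c_2$.

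3. Suppose that at time $k=k_1+iM$ the state lies in $\mathcal D$ and $\|e^k\|\ge c_2\rho_1^{iM/2}$. All later shifts then have norm at most $\|e^k\|/p$. By Lemma 6.4, the same two properties hold for $i+1$ with conditional probability at least $1/3$.

At each time $k=k_1+iM$ in the third phase,
$$\|x^k-x^*\|\ge\|e^k\|-\varepsilon\rho_-^{k/2}\ge\tfrac12c_2\rho_1^{iM/2}.$$
Therefore there is $c>0$ such that, for every $i\ge0$,
$$\sum_{k=k_0+iM}^{k_0+L+iM}\mathbb E\|x^k-x^*\|\ge c\,3^{-i}\rho_1^{iM/2}\ge c\,\rho_-^{iM/2}.$$
Hence $\limsup_k(\mathbb E\|x^k-x^*\|)^{2/k}\ge\rho_-$, and Jensen's inequality gives $\varrho_x\ge\rho_-$. ∎
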